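\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\cl{\operatorname{cl}}
\def\co{\operatorname{co}}
\def\Ex{\operatorname{Ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Testable hypotheses about real-valued stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of real vectors comes from a stationary ergodic process, and one has to decide whether its law lies in a family $H_0$. A test is consistent if it keeps its level at every sample size and, under each ergodic law outside $H_0$, almost surely ends up rejecting. For finite alphabets, Ryabko characterized the families that have such a test in terms of closures and ergodic decompositions, and left general alphabets open. We answer this question in three parts. For hypotheses that do not depend on how the real values are labelled, we obtain a necessary and sufficient condition of the same form, valid for all measurable tests. For arbitrary hypotheses, a condition on ergodic decompositions characterizes consistency at almost every alternative under any given prior. For consistency at every alternative, no criterion of this kind exists in general: already for countable families of integer-valued periodic processes, testability is $\mathbf\Sigma^1_2$-complete. As an application, the hypothesis that the data are a function of some reversible Markov chain has a consistent test, with no assumption on the hidden state space or on mixing. Neither reversibility nor the Markov property has one.
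\end{abstract}
\centerline{\em Keywords: hypothesis testing, real-valued time series, ergodic decomposition, detailed balance.}

\section{Introduction}
Let $X_1,\dots,X_n$ be real vectors produced by a stationary ergodic process about which nothing else is known. We ask for which families $H_0$ one can test that the process belongs to $H_0$, the alternative being all the other stationary ergodic processes. The test may be any measurable function of the sample. At a prescribed level $\alpha$, it must reject with probability at most $\alpha$ for every $n$ and every member of $H_0$. Under every alternative it must, with probability 1, reject for all large $n$. Such a test is called {\em consistent}.

Ryabko \cite{r09} solved this problem for finite-valued processes. A consistent test exists exactly when every limit of processes from $H_0$ has almost all of its ergodic components in $H_0$. Both halves of his argument use the finiteness of the alphabet. Necessity rests on the continuity of all tests, and sufficiency on the compactness of the space of processes. The general case is left open in his monograph \cite[Section~1.3]{r19}.

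\noindent{\bf Prior work.}
The criterion of \cite{r09} was carried over to random graphs in \cite{r17}. Yao \cite{y1,y2,y3} has settled several other questions from \cite{r19}, on the relations between notions of consistency and on independence. For real-valued ergodic processes, Nobel \cite{nob}, following Dembo and Peres \cite{dp}, gave a sufficient condition for tests that are eventually correct, with no control of the level.

More is known for i.i.d.\ data. Boeken et al.\ \cite{bsgm} give topological criteria for tests of finite precision. Ram and Ramdas \cite{rr} show that weakly compact null hypotheses have sequential tests of power one, and Ramdas \cite{ram} characterizes sequential testability. For a single experiment, Larsson, Ruf and Ramdas \cite{lrr} characterize the existence of a nontrivial test through finitely additive measures. With independent data any separation can be amplified by repetition; under stationarity alone it cannot. On the negative side, Shah and Peters \cite{sp} proved that no measurable test of conditional independence has power against any alternative with a density.

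\noindent{\bf The results.}
Call a hypothesis {\em label-free} if it is preserved when one Borel bijection of the line is applied to all the observed numbers. The usual nonparametric hypotheses about dependence are of this kind. They include independence, homogeneity, reversibility, the Markov and hidden Markov properties, Granger non-causality, and bounds on mixing coefficients or on mutual information. We use a distributional distance that compares the probabilities of quantized words together with the pattern of exact ties among the observations.

\noindent{\bf Theorem.} A label-free family $H_0$ has a consistent test if and only if, for every process in its closure, almost all ergodic components belong to $H_0$.

The observations may have an additional finite-valued component on which no invariance is imposed, so the criterion of \cite{r09} is a special case. The test is explicit. For processes without ties, the theorem shows that a testable label-free hypothesis contains, with each process, all tie-free noisy observations of that process. In this sense only the hidden version of a model can be tested. For Markov chains the hidden version excludes nothing. For reversible Markov chains it is a proper restriction, and we show that it has a consistent test.

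We then drop the invariance. A version of the criterion remains necessary and sufficient if one asks only for consistency at almost every alternative, with respect to an arbitrary given prior (Theorem~\ref{th:ae}). If every alternative has to be rejected, then no condition of the form ``every limit point has a certain Borel property'' characterizes testability, whichever metrizable compactification supplies the limit points (Theorem~\ref{th:hard}).

All these results concern the existence of tests. Computation and rates of convergence are not addressed.

\section{Preliminaries}
Let $\N=\{1,2,\dots\}$. The alphabet is $A=A_0\times\R^p$, where $A_0$ is finite and $p\ge0$. We write $X_t=(X_t^0,X_t^1,\dots,X_t^p)$ and call the real numbers $X_t^c$, $1\le c\le p$, the {\em entries} of the process. Processes are probability measures on $A^\Z$, and $\rho(f)$ is the integral of $f$. The sets of stationary and of stationary ergodic processes are $\S$ and $\E$.

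Each $\rho\in\S$ has a unique {\bf ergodic decomposition}, that is, a probability measure $W_\rho$ on $\E$ with $\rho=\int\zeta\,dW_\rho(\zeta)$ \cite{gray}. The same holds for invariant measures on any compact metric system. The statement $W_\rho(H)=1$ means that $H$ contains a Borel set of full measure.

For a Borel map $h:\R\to\R$, let $h\rho$ be the process obtained by applying $h$ to all the entries.

\begin{definition}[label-free hypotheses]
A set $H\subset\E$ is label-free if $h\rho\in H$ for every $\rho\in H$ and every Borel bijection $h$ of $\R$.
\end{definition}

We identify $\R$ with $\{0,1\}^\N$ by a fixed Borel bijection under which Lebesgue measure and fair coin tossing have the same null sets. For instance, map $\R$ smoothly onto $(0,1)$, take binary expansions, and correct the result on a countable set. Each entry thus has a sequence of {\em digits}. Keeping $X_t^0$ and the first $m$ digits of every entry turns $\rho$ into a finite-valued process $[\rho]_m$.

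Two entries are {\em tied} if they are equal. A process is {\em tie-free} if almost surely no two of its entries are tied. It {\em has densities} if its finite-dimensional distributions are absolutely continuous with respect to products of counting and Lebesgue measures.

A {\em pattern} of size $m$ is an event that specifies, for $X_1,\dots,X_m$, the components in $A_0$, the first $m$ digits of every entry, and which pairs of entries are tied. Let $B_1,B_2,\dots$ enumerate the patterns, and let $|B|$ be the size of $B$. For $n\ge|B|$, let $\nu(X_{1..n},B)$ be the fraction of the $n-|B|+1$ windows of length $|B|$ in which $B$ occurs. For $n<|B|$ put $\nu(X_{1..n},B)=0$.

\begin{definition}[distributional distance with ties]
For $\rho_1,\rho_2\in\S$,
$$
d(\rho_1,\rho_2)=\sum_{k=1}^\infty 2^{-k}|\rho_1(B_k)-\rho_2(B_k)|.
$$
\end{definition}
Without the ties this is the distance of \cite{gray,r09}. Adding them is similar to passing to the weak atomic topology of Ethier and Kurtz \cite{ek}. We write $\cl H$ for the closure of $H$ in $(\S,d)$. This space is not compact when $p\ge1$.

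A {\bf test} is a family of Borel functions $\psi^\alpha:\bigcup_nA^n\to\{0,1\}$, $\alpha\in(0,1)$, where the value 1 rejects $H_0$.

\begin{definition}[consistency]
A test is valid for $H_0$ if $\rho(\psi^\alpha(X_{1..n})=1)\le\alpha$ for all $\rho\in H_0$, $n$ and $\alpha$. It detects $\xi$ if, for every $\alpha$, we have $\psi^\alpha(X_{1..n})\to1$ $\xi$-almost surely. It is consistent if it is valid and detects every $\xi\in\E\setminus H_0$.
\end{definition}

\section{Main results}
Let $\co H_0$ be the set of finite mixtures of members of $H_0$, and put
$$
D(X_{1..n})=\inf_{\mu\in\co H_0}\ \sum_{k=1}^\infty2^{-k}|\nu(X_{1..n},B_k)-\mu(B_k)|.
$$
Let $\gamma_n(\alpha)$ be the smallest $\gamma\ge0$ such that $\rho(D(X_{1..n})>\gamma)\le\alpha$ for all $\rho\in H_0$. The test $\psi^\alpha_{H_0}$ rejects when $D(X_{1..n})>\gamma_n(\alpha)$, so it is valid by construction. It is modelled on the test of \cite{r09}. We measure the distance to the convex hull because Lemma~\ref{l:unif} below needs a convex target.

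\begin{theorem}\label{th:main}
For a nonempty label-free $H_0\subset\E$, the following are equivalent.
\begin{itemize}
\item[(i)] Some test for $H_0$ is consistent.
\item[(ii)] The test $\psi^\alpha_{H_0}$ detects every $\xi\in\E\setminus H_0$.
\item[(iii)] $W_\rho(H_0)=1$ for all $\rho\in\cl H_0$.
\item[(iv)] For every $\alpha$ there is a stopping time $\tau$ with $\rho(\tau<\infty)\le\alpha$ for all $\rho\in H_0$, and $\xi(\tau<\infty)=1$ for all $\xi\in\E\setminus H_0$.
\end{itemize}
In (iii), convergence in $d$ may be replaced by ordinary weak convergence of the finite-dimensional distributions together with convergence of all the probabilities $\rho(X_s^c=X_t^{c'})$, $1\le c,c'\le p$.
\end{theorem}

In the absence of ties, the problem reduces exactly to the finite-valued one.

\begin{theorem}\label{th:hidden}
Let $H_0\subset\E$ be nonempty and label-free. In (a) and (b), suppose also that its members are tie-free.
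\begin{itemize}
\item[(a)] $H_0$ has a consistent test if and only if there are families $H^{(m)}$ of finite-valued ergodic processes, each satisfying (iii), such that
$$
H_0=\{\xi\in\E:\ \xi\text{ is tie-free and }[\xi]_m\in H^{(m)}\text{ for all }m\}.
$$
\item[(b)] Suppose that $H_0$ has a consistent test. Let $X$ have its law in $H_0$, let $U_t^c$ be i.i.d.\ real random variables independent of $X$, and let $g:\R^2\to\R$ be Borel. Replace each entry $X_t^c$ by $g(X_t^c,U_t^c)$. If the resulting process is tie-free, then it belongs to $H_0$.
\item[(c)] If $\xi\in\cl H_0$ has densities, then every valid test satisfies $\xi(\psi^\alpha(X_{1..n})=1)\le\alpha$ for all $n$ and $\alpha$.
\end{itemize}
\end{theorem}

The proofs are in Section~\ref{s:proofs}.

\section{Examples}
In this section $A$ carries the compact topology of digit sequences. Convergence in $d$ implies weak convergence for this topology.

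\noindent{\bf Hidden Markov processes with arbitrary emissions.}
Let $H_0$ consist of the ergodic hidden Markov processes with at most $k$ states, each state having an arbitrary emission law on $A$. The triples formed by a transition matrix, an invariant law and $k$ emission laws make up a compact set, on which the process depends weakly continuously. Every $\rho\in\cl H_0$ is therefore given by such a triple. Its ergodic components come from the recurrent classes, so they lie in $H_0$. By Theorem~\ref{th:main} there is a consistent test. For finite alphabets this example is in \cite{r09}.

\noindent{\bf The Markov property and Granger non-causality.}
Let $p\ge1$ and let $\xi\in\E$ be tie-free. Let $Y$ be the $m$-th order Markov approximation of $[\xi]_m$, which is ergodic. Put $X_t^0=Y_t^0$. Let the digits of $X_t^c$ be the $m$ digits of $Y_t^c$, then a fixed-length code of $(Y_{t-m+1},\dots,Y_t)$, and then independent fair bits. This process is ergodic, has densities, and agrees with $\xi$ on all patterns of size at most $m$. Given any single entry $X_t^c$, its future $(X_s)_{s>t}$ is independent of its past $(X_s)_{s\le t}$.

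In particular it is a Markov chain, and for $p\ge2$ the past of $X^2$ adds nothing to the past of $X^1$ in predicting $X^1$. The closure of either of these two hypotheses therefore contains every tie-free ergodic process. By Theorem~\ref{th:hidden}(c), a valid test of either one has power at most $\alpha$ against every ergodic process with densities. This is a time-series form of the theorem of Shah and Peters \cite{sp}, from whom we take the device of hiding information in late digits.

\noindent{\bf Reversibility.}
Consider a walk around a cycle of three values that changes direction with probability $\epsilon$ at each step. It is ergodic, and its law is invariant under time reversal. As $\epsilon\to0$ it tends to a mixture of the two rotations, and neither rotation is reversible. So reversibility has no consistent test.

\noindent{\bf Hidden detailed balance.}
Say that a process is {\em in equilibrium} if it has the form $X_t=\phi(Y_t)$, where $\phi$ is Borel and $Y$ is a stationary Markov chain on a standard Borel space such that $(Y_0,Y_1)$ and $(Y_1,Y_0)$ have the same law. This describes a partly observed system that obeys detailed balance. Independent measurement noise is covered, since it can be included in the state.

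\begin{proposition}\label{p:eq}
The family of ergodic processes in equilibrium has a consistent test.
\end{proposition}

Nothing is assumed about the number of hidden degrees of freedom or about relaxation times. The test also detects departures from equilibrium that show no arrow of time. For example, in equilibrium $\operatorname{Cov}(f(X_0),f(X_2))=\operatorname{Var}\mathbb E[f(X_2)\mid Y_1]\ge0$. A scalar Gaussian autoregression with negative correlation at lag two is therefore rejected, although it is reversible.

\section{Arbitrary hypotheses}
The invariance in Theorem~\ref{th:main} cannot be weakened to invariance under increasing maps. Let $H_0$ consist of the real-valued periodic processes whose period is $j$ copies of $a_0$ followed by $a_1,\dots,a_j$, where $j\in\N$ and $a_0<\dots<a_j$. This family is closed under weak convergence with convergence of tie probabilities. Indeed, for bounded $j$ a limit has the same form. For $j\to\infty$ a limit would satisfy $X_0\le X_1$ almost surely, and hence $X_0=X_1$, whereas the probabilities of this tie tend to $1/2$. Yet a valid test with $\alpha<1/2$ can never reject a constant sample.

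In this example half of the probability imitates an alternative, and the other half has no limit. To take such behaviour into account, call $\mu\in\S$ {\em adherent} to $H_0$ if there is $\delta>0$ such that
$$
\delta\mu(f)\le\sup_{\rho\in H_0}\rho(f)
$$
for all bounded Borel $f\ge0$ that depend on finitely many coordinates.

\begin{theorem}[almost every alternative]\label{th:ae}
Let the alphabet be any standard Borel space, and let $H_0\subset\E$ be nonempty and Borel. The following are equivalent.
\begin{itemize}
\item[(i)] For every probability measure $W$ on $\E\setminus H_0$, some valid test detects $W$-almost every $\xi$.
\item[(ii)] $W_\mu(H_0)=1$ for every $\mu$ adherent to $H_0$.
\end{itemize}
\end{theorem}

One may hope that a further adjustment of the closure would give consistency at every alternative. The next theorem rules this out. Recall that a subset of a Polish space is $\mathbf\Sigma^1_2$ if it has the form $\{x:\exists a\,\forall b\ \Phi(x,a,b)\}$, where $a$ and $b$ range over Polish spaces and $\Phi$ is Borel. It is {\em complete} if every $\mathbf\Sigma^1_2$ subset of $\{0,1\}^\N$ is its preimage under a continuous map. The complement of a complete set is not $\mathbf\Sigma^1_2$ \cite[Section~37]{kec}.

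Let $\mathcal P$ be the countable set of periodic processes with values in $\N$, that is, of uniform distributions on the shifts of a periodic sequence. Its subsets form the compact space $\{0,1\}^{\mathcal P}$.

\begin{theorem}[no general criterion]\label{th:hard}
Let the alphabet be $\N$ or $\R$. The set of those $H_0\subset\mathcal P$ that have a consistent test is $\mathbf\Sigma^1_2$-complete. Consequently, the existence of a consistent test is not equivalent to any condition $\forall a\,\exists b\ \Phi(H_0,a,b)$ with $\Phi$ Borel and $a,b$ ranging over Polish spaces.
\end{theorem}

For families of periodic processes, the criterion of \cite{r09} is a Borel condition preceded by one universal quantifier, over the limit point. Its analogues in any metrizable compactification have the same form. So does condition (ii) of Theorem~\ref{th:ae}, since on the alphabet $\N$ adherence can be checked on finitely supported rational $f$. It follows that some $H_0\subset\mathcal P$ can be tested against almost every alternative, for every prior, and still has no consistent test.

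\section{Proofs}\label{s:proofs}
Theorems~\ref{th:main} and~\ref{th:hidden} rest on four lemmas.

\begin{lemma}\label{l:inj}
Let $H$ be label-free, $\zeta\in\E$, and $h:\R\to\R$ a Borel injection. Then $h\zeta\in H$ if and only if $\zeta\in H$.
\end{lemma}
\begin{proof}
Take an uncountable Borel set $N$ that $\zeta$-almost surely contains no entry. The complement of $h(\R\setminus N)$ is Borel and uncountable, so it is Borel isomorphic to $N$. Hence $h$ agrees outside $N$ with a Borel bijection of $\R$.
\end{proof}

Let $G_k$, $k\ge0$, be the group of bijections of $\{0,1\}^\N$ that leave the first $k$ digits unchanged and preserve the length of the common prefix of any two sequences. It is compact and preserves coin-tossing measure. For a bounded Borel function $f$ on $A^n$, put
$$
f^{(k)}(x)=\int_{G_k}f(hx)\,dh,
$$
where $dh$ is Haar measure and $h$ acts on all the entries. Averaging a test over a compact group is classical. With this group it also makes the test continuous.

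\begin{lemma}[averaged tests are continuous]\label{l:avg}
The map $\rho\mapsto\rho(f^{(k)})$ is continuous on $(\S,d)$. If $\xi$ has densities, then $\xi(f^{(k)})\to\xi(f)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
For $m\ge\max(k,n)$, let $E_m$ be the event that any two entries of $X_{1..n}$ with the same first $m$ digits are tied. It is a union of patterns of size $m$. Take two samples from the same pattern in $E_m$. In either sample, each prefix of length $m$ that occurs belongs to exactly one value. For each such prefix, adding a suitable fixed sequence to the remaining digits, modulo 2, carries the value in the first sample to the value in the second. This defines an element of $G_m\subset G_k$. So $f^{(k)}$ is constant on each pattern in $E_m$.

If $\rho_j\to\rho$, it follows that
$$
\limsup_j|\rho_j(f^{(k)})-\rho(f^{(k)})|\le2\sup|f|\,(1-\rho(E_m)).
$$
The right-hand side tends to 0 as $m\to\infty$, because different numbers differ in some digit.

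The map $f\mapsto f^{(k)}$ is a contraction in $L^1$ of the product of counting and coin-tossing measures. It fixes the functions that use only the first $k$ digits of the entries. The union over $k$ of these classes is dense, so $f^{(k)}\to f$ in $L^1$. As the functions are uniformly bounded, the second claim follows.
\end{proof}

Next we compactify $\S$. Let $\Omega$ be the set of pairs $(x,\sim)$, where $x\in A^\Z$ and $\sim$ is an equivalence relation on the sites $\Z\times\{1,\dots,p\}$ such that related sites carry equal entries. Give $\Omega$ the product topology, with the digit topology on $A$. It is compact and metrizable, and the shift acts on it.

Reading ``related'' for ``tied'', the patterns become clopen subsets of $\Omega$, and every clopen set is a finite disjoint union of shifted patterns. Thus $d$ metrizes the compact convex set $\bar\S$ of invariant probability measures on $\Omega$. We identify $\S$ with the measures carried by the invariant Borel set $\Omega^\circ$ on which equal entries are always related. The other measures describe limits in which different values have merged.

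Two maps pass between these spaces. Write $\langle x,u\rangle$ for the sequence whose odd digits are those of $x$ and whose even digits are those of $u$.
\begin{itemize}
\item For $\mu\in\bar\S$, give each class of $\sim$ an independent label $u$ made of fair bits, and replace every entry $x$ in the class by $\langle x,u\rangle$. Call the resulting law $\mu^\sharp$. (Such labels are used in Aldous's proof of Kingman's representation of exchangeable partitions \cite{ald}.)
\item For $\mu\in\bar\S$, delete the even digits of all entries and keep $\sim$. Call the resulting law $\mu^\flat$.
\end{itemize}
The ties of the labelled sequence are exactly the relation $\sim$. Hence $\mu^\sharp\in\S$ and $(\mu^\sharp)^\flat=\mu$. The probability of a pattern under $\mu^\sharp$ is a fixed finite linear combination of pattern probabilities under $\mu$, so $\mu\mapsto\mu^\sharp$ is affine and continuous.

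Condition (iii) concerns only limits inside $\S$. The next lemma shows that for a label-free family it controls all limits in $\bar\S$.

\begin{lemma}\label{l:face}
Let $H_0$ be nonempty, label-free, and satisfy (iii). Let $F$ be the closure of $\co H_0$ in $\bar\S$. Then
\begin{itemize}
\item[(a)] $W_\mu(H_0)=1$ for $\mu\in F\cap\S$; in particular $F\cap\E=H_0$;
\item[(b)] $\mu^\sharp\in F$ for all $\mu\in F$;
\item[(c)] $W_\mu(F)=1$ for all $\mu\in F$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (iii), $H_0=\E\cap\cl H_0$, so $H_0$ is Borel. Let $K$ be its closure in $\bar\S$. Each point of the closed convex hull of the compact set $K$ is the barycentre of a probability measure on $K$ \cite[Proposition~1.2]{phe}. Write accordingly $\mu=\int_K\rho\,dV(\rho)$. Since $\mu(\Omega^\circ)=1$, the measure $V$ is carried by $K\cap\S=\cl H_0$. By uniqueness of the ergodic decomposition, $W_\mu(H_0)=\int W_\rho(H_0)\,dV(\rho)=1$.

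(b) As the map is affine and continuous, it is enough to consider $\mu\in H_0$. Attach an independent label $u_w$ to each word $w\in\{0,1\}^m$, and put $h(x)=\langle x,u_w\rangle$ when $x$ begins with $w$. This random map is an injection, so $h\mu\in H_0$ by Lemma~\ref{l:inj}. The average of $h\mu$ over the labels therefore lies in $F$. On the event $E_m$ from the proof of Lemma~\ref{l:avg}, different values in $X_{1..n}$ receive independent labels. Since $\mu(E_m)\to1$ for each $n$, these averages converge to $\mu^\sharp$.

(c) Let $\zeta\in H_0$. Let $h_m\langle x,u\rangle$ consist of the first $m$ digits of $x$ followed by all the digits of $\langle x,u\rangle$. This map is injective, so $h_m\zeta\in H_0$. Moreover, $h_m\zeta$ agrees with $\zeta^\flat$ on patterns of size at most $m$. Hence $\zeta^\flat\in F$. Being a factor of $\zeta$, the measure $\zeta^\flat$ is ergodic.

Now let $\mu\in F$. By (a) and (b), $W_{\mu^\sharp}(H_0)=1$, and therefore
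$$
\mu=(\mu^\sharp)^\flat=\int_{H_0}\zeta^\flat\,dW_{\mu^\sharp}(\zeta).
$$
This represents $\mu$ as a mixture of ergodic members of $F$, so it is the ergodic decomposition of $\mu$.
\end{proof}

The comparison of a long sample with its shorter blocks in the next lemma is an idea from \cite{r09}.

\begin{lemma}[uniform convergence]\label{l:unif}
Under the assumptions of Lemma~\ref{l:face}, let $a_n(\mu)$ be the expectation of $D(X_{1..n})$ under $\mu$. Then $\sup_{\mu\in F}a_n(\mu)\to0$.
\end{lemma}
\begin{proof}
Identify measures with their vectors of pattern probabilities, and use the norm $\sum_k2^{-k}|v_k|$. Then $D$ is the distance from the vector of frequencies to the convex set $F$, so it is a convex 1-Lipschitz function of that vector. It depends only on the pattern of size $n$. Thus it is defined on all of $\Omega$, and $a_n$ is continuous on $\bar\S$. By the ergodic theorem and Lemma~\ref{l:face}(c), $a_n(\mu)\to0$ for each $\mu\in F$.

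Let $n\ge m$, and average the frequency vectors of the first $\lfloor n/m\rfloor$ disjoint blocks of length $m$. For a pattern of size $l\le m$, this omits a fraction at most $l/m+m/n$ of the windows. By convexity and stationarity,
$$
a_n(\mu)\le a_m(\mu)+\epsilon_m+\frac mn,\qquad\text{where }\ \epsilon_m=\sum_k2^{-k}\min(1,|B_k|/m)\to0.
$$
For $\delta>0$, the open sets $\{\mu:a_m(\mu)+\epsilon_m<\delta\}$ cover $F$. Finitely many of them suffice, and so $\limsup_n\sup_Fa_n\le\delta$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{th:main}.}
Each of (ii) and (iv) implies (i); for (iv), reject when $\tau\le n$.

{\em (i) $\Rightarrow$ (iii).} Let $\psi$ be consistent. Then $H_0$ is the set of $\xi\in\E$ with $\xi(\psi^{1/2}(X_{1..n})=1)\le1/2$ for all $n$, so it is Borel. Fix $\alpha$, and let $f_n$ be the restriction of $\psi^\alpha$ to $A^n$. For $\rho\in H_0$,
$$
\rho(f_n^{(0)})=\int_{G_0}(h\rho)(f_n)\,dh\le\alpha.
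$$
By Lemma~\ref{l:avg} the bound $\rho(f_n^{(0)})\le\alpha$ extends to all $\rho\in\cl H_0$. If $\xi\in\E\setminus H_0$, then $h\xi\in\E\setminus H_0$ for all $h\in G_0$, so $\xi(f_n^{(0)})\to1$ by dominated convergence. Integrating over $W_\rho$ gives $W_\rho(\E\setminus H_0)\le\alpha$ for $\rho\in\cl H_0$. Since $\alpha$ is arbitrary, (iii) holds.

{\em (iii) $\Rightarrow$ (ii).} Lemma~\ref{l:unif} and Markov's inequality give $\gamma_n(\alpha)\to0$. If $\xi\in\E\setminus H_0$, then $\xi\notin F$ by Lemma~\ref{l:face}(a). By the ergodic theorem, $D(X_{1..n})\to d(\xi,F)>0$ almost surely under $\xi$.

{\em (iii) $\Rightarrow$ (iv).} Choose $m_1<m_2<\dots$ with $\sup_Fa_{m_j}\le\alpha4^{-j}$. Stop as soon as, for some $j$, the average of $D$ over all the windows of length $m_j$ observed so far exceeds $2^{-j}$. Under $\rho\in H_0$, the maximal ergodic inequality bounds the probability of stopping by $\sum_j2^j\alpha4^{-j}=\alpha$. Under $\xi\in\E\setminus H_0$, the $j$-th average converges almost surely to $a_{m_j}(\xi)$. These numbers tend to $d(\xi,F)>0$, so they exceed $2^{-j}$ for large $j$.

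It remains to prove the last assertion. Assume (iii), and let $\rho_j\in H_0$ converge to $\rho$ weakly, with convergence of the tie probabilities. Take a dense sequence of reals $q_i$ that are not atoms of any entry under $\rho$. Let the $i$-th digit of $h(x)$ indicate whether $x>q_i$; this $h$ is injective. Under any limit point of $h\rho_j$ in $\bar\S$, the sequence $x$ has law $h\rho$, and each pair of sites is related with the same probability as it is tied. The limit point is therefore $h\rho$ itself. So $W_{h\rho}(H_0)=1$. Since $W_{h\rho}$ is the image of $W_\rho$ under $\zeta\mapsto h\zeta$, Lemma~\ref{l:inj} gives $W_\rho(H_0)=1$.

For the converse, let $h$ map the digit sequences homeomorphically onto the middle-thirds Cantor set. If $\rho_j\to\rho$ in $d$, then $h\rho_j\to h\rho$ weakly, with convergence of the tie probabilities. Lemma~\ref{l:inj} applies in the same way.
\qed

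\smallskip
\noindent{\em Proof of Theorem~\ref{th:hidden}.}
(a) Suppose that the families $H^{(m)}$ exist, and let $\rho\in\cl H_0$. Then $\rho$ is tie-free and $[\rho]_m\in\cl H^{(m)}$ for all $m$. Hence $W_\rho$-almost every $\zeta$ is tie-free and has $[\zeta]_m\in H^{(m)}$ for all $m$. This is (iii).

Conversely, assume (iii) and take $F$ from Lemma~\ref{l:face}. The set $\{[\mu]_m:\mu\in F\}$ is compact. By Lemma~\ref{l:face}(c), it contains almost all ergodic components of each of its members. So the family $H^{(m)}$ of its ergodic members satisfies (iii), and it contains $[\xi]_m$ for every $\xi\in H_0$. Now let $\xi\in\E$ be tie-free, with $[\xi]_m=[\mu_m]_m$ and $\mu_m\in F$ for each $m$. Under every member of $F$ the relation $\sim$ is trivial, so $\mu_m$ and $\xi$ agree on patterns of size at most $m$. Thus $\xi\in F\cap\E=H_0$.

(b) Changing $g$ if necessary, we may assume that the $U_t^c$ have independent fair digits. Let $\rho$ be the law of $X$. As $\rho$ is tie-free, $\rho^\sharp$ is the law of the process with entries $\langle X_t^c,U_t^c\rangle$. It is ergodic, so it lies in $H_0$ by Lemma~\ref{l:face}. Apply to it the injection that writes the first $m$ digits of $g(x,u)$ and then $\langle x,u\rangle$. The result is in $H_0$, and agrees with the process in (b) on patterns of size at most $m$. That process is ergodic, so it lies in $\E\cap\cl H_0=H_0$.

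(c) Let $f$ be the restriction of $\psi^\alpha$ to $A^n$. As in the proof of Theorem~\ref{th:main}, $\xi(f^{(k)})\le\alpha$ for every $k$. Let $k\to\infty$ and use Lemma~\ref{l:avg}.
\qed

\smallskip
\noindent{\em Proof of Proposition~\ref{p:eq}.}
The family is label-free. By Theorem~\ref{th:main} it suffices to show that the set of all stationary processes in equilibrium is weakly closed for the digit topology, and contains almost all ergodic components of its members.

To prove closedness, we put all hidden chains on one compact space by recording iterated conditional expectations, as Hoover and Keisler do \cite{hk}. Let $\mathcal T$ be the countable set of formal terms built from the indicators of clopen subsets of $A$ by taking products and applying a symbol $P$. Let $K\subset A\times[0,1]^{\mathcal T}$ be the compact set of points at which each indicator term equals its value at the $A$-coordinate, and each product term equals the product of its factors.

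Given $Y$ and $\phi$, compose the indicators with $\phi$ and read $P$ as the transition operator of $Y$. Every term becomes a Borel function of the state. Let $Z_t\in K$ consist of $\phi(Y_t)$ and the values of all the terms at $Y_t$. Then $Z$ is stationary, the law of $(Z_0,Z_1)$ is symmetric, and
\begin{equation}\label{eq:markov}
\mathbb E[Z_1(\sigma)\mid Z_0,Z_{-1},\dots]=Z_0(P\sigma)\qquad\text{for all }\sigma\in\mathcal T.
\end{equation}
These properties pass to weak limits; for (\ref{eq:markov}), integrate against continuous functions of the past. The coordinates $\sigma\in\mathcal T$ span an algebra on $K$ that contains the constants and separates points. By the Stone--Weierstrass theorem, every stationary process on $K$ satisfying (\ref{eq:markov}) is thus a Markov chain. Given a convergent sequence of processes in equilibrium, pass to a subsequence along which the processes $Z$ converge. The limit is a reversible chain whose $A$-coordinate has the required law.

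Finally, every shift-invariant event of a stationary Markov chain coincides almost surely with an event $\{Y_0\in B\}$. The ergodic component of $Y$ is therefore a function $\chi(Y_0)$, and $\chi(Y_t)=\chi(Y_0)$ almost surely for all $t$. Conditioning on it preserves the transition kernel and the symmetry of $(Y_0,Y_1)$. So almost all components of $Y$ are reversible chains, and their images under $\phi$ are the components of $X$.
\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:ae}.}
Assume (i), and let $\mu$ be adherent with constant $\delta$. Suppose that $\beta=W_\mu(\E\setminus H_0)>0$, and apply (i) to the normalized restriction of $W_\mu$ to $\E\setminus H_0$. The resulting test has $\liminf_n\mu(\psi^\alpha(X_{1..n})=1)\ge\beta$. Hence $\delta\beta\le\alpha$ for every $\alpha$, which is impossible.

Assume (ii), and put $\eta=\int\xi\,dW(\xi)$. Below, $f$ ranges over the bounded nonnegative Borel functions of finitely many coordinates, and $c(f)=\sup_{\rho\in H_0}\rho(f)$. The functional
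$$
q(u)=\inf_f\big\{c(f)+\eta((u-f)^+)\big\},\qquad u\in L^1(\eta),
$$
is sublinear, and satisfies $0\le q(u)\le\eta(u^+)$ and $q(f)\le c(f)$. By the Hahn--Banach theorem there is a linear functional $\ell\le q$ with $\ell(1)=q(1)$. Since $\ell(u)\le\eta(u^+)$, it has the form $\ell(u)=\eta(gu)$ with $0\le g\le1$. Thus $\eta(gf)\le c(f)$ for all $f$.

As $c$ is shift-invariant, the same inequality holds for the shifts of $g$, and hence for the limit $\bar g$ of their averages. If $q(1)>0$, then $\mu=\bar g\eta/q(1)$ is stationary and adherent, and $W_\mu\ll W$. This contradicts (ii), so $q(1)=0$.

Choose $f_j$ with $c(f_j)+\eta((1-f_j)^+)\le\alpha2^{-j-1}$, shifted so as to depend on positive times only. The event $\{f_j\ge1/2\}$ has probability at most $\alpha2^{-j}$ under $H_0$, and at least $1-\alpha2^{-j}$ under $\eta$. Reject from the first time at which one of these events has been observed. This test is valid, and it eventually rejects $\eta$-almost surely. Using the construction for the levels $\alpha=2^{-k}$, and rounding other levels down, we obtain a test that detects $W$-almost every $\xi$.
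\qed

\smallskip
The last proof is related to Becker's theorem that the existence of a pointwise convergent subsequence is $\mathbf\Sigma^1_2$-complete \cite{bec}. Its diagonal argument was suggested by the examples of Preiss \cite{pre} and of Honzlov\'a Exnerov\'a et al.\ \cite{hkmm}.

\smallskip
\noindent{\em Proof of Theorem~\ref{th:hard}.}
A test may reject as soon as it sees a value outside $\N$, so the two alphabets give the same problem. On $\N$, the tests at levels $2^{-k}$ form a compact metrizable space. Validity is a Borel condition on the test and $H_0$, and detection is a Borel condition on the test and $\xi$. So the set in question is $\mathbf\Sigma^1_2$.

Write $u|l$ for the first $l$ terms of a sequence $u$, and compare sequences coordinatewise. A {\em tree} is a set $T$ of pairs $(s,v)\in\bigcup_l\{0,1\}^l\times\N^l$ that is closed under restriction. A {\em witness} for $y\in\{0,1\}^\N$ is a $v\in\N^\N$ with $(y|l,v|l)\in T$ for all $l$. The set of trees for which some $y$ has no witness is $\mathbf\Sigma^1_2$-complete. Indeed, every $\mathbf\Sigma^1_2$ set has the form $\{x:\exists y\ (x,y)\notin B\}$ with $B$ analytic, and the section at $x$ of a tree representing $B$ depends continuously on $x$. We construct a continuous map $T\mapsto H_0(T)$ such that $H_0(T)$ has a consistent test exactly when some $y$ has no witness.

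{\em Construction.} Let $u$ be a finite or infinite sequence in $\N$, let $i\in\N$, and let $s$ be a finite or infinite binary word. Say that $u$ {\em excludes} $(i,s)$ if there is an integer $L$ such that
\begin{equation}\label{eq:excl}
\begin{gathered}
i<L\le|u|,\qquad \max(L,u_L)\le|s|,\\
(s|(L-i),v)\notin T\quad\text{for all }v\le(u_{i+1},\dots,u_L).
\end{gathered}
\end{equation}
Let $\Ex(u)$ be the set of pairs that $u$ excludes. It grows when $u$ is extended. Whether $(i,s)\in\Ex(u)$ depends only on the first $|s|$ terms of $u$.

A {\em list} of depth $m$ is a finite sequence $\Lambda=(u^1,\dots,u^R)$ of elements of $\N^m$, with repetitions allowed. It is {\em admissible} if each pair $(i,s)$ with $i<|s|\le m$ is excluded by at most $R/i$ of its members.

The letters of our alphabet are the nonempty finite sequences in $\N$, called {\em nodes}, and one {\em star} $*_\Lambda$ for each list $\Lambda$. We identify this countable set with $\N$. Let $\kappa(t)$ be one plus the exponent of 2 in $t$. For $u\in\N^m$, let $w(u)$ be the word with letters $u|\kappa(t)$, $t=1,\dots,2^m-1$. Let $\rho_\Lambda\in\mathcal P$ be the process with period
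$$
w(u^1)\,*_\Lambda\,w(u^2)\,*_\Lambda\cdots w(u^R)\,*_\Lambda,
$$
and put $H_0(T)=\{\rho_\Lambda:\Lambda\text{ admissible}\}$. Different lists give different processes, and the admissibility of a list depends on the membership in $T$ of finitely many pairs. So $T\mapsto H_0(T)$ is continuous.

{\em Case 1: some $y$ has no witness.} Given $\alpha$, fix $i\ge1/\alpha$. At sample size $n$, put $l=\lfloor\log_2n\rfloor$, and reject if either
\begin{itemize}
\item the sample has probability zero under every member of $H_0(T)$, or
\item the sample contains no star, and contains a node that excludes $(i,y|l)$.
\end{itemize}

Let $\Lambda$ be admissible, of depth $m$. Under $\rho_\Lambda$, a sample without stars lies inside a single word $w(u^r)$, which forces $l<m$. Conditionally on the absence of stars, $r$ is uniform. If a node of the sample excludes $(i,y|l)$, then so does $u^r$. Hence the test rejects with probability at most $1/i$, and it is valid.

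Let $\xi\in\E\setminus H_0(T)$. Once the first rule applies, it applies forever, so consider a path on which it never does. If the path contains $*_\Lambda$, then $\Lambda$ is admissible and the path is a shift of the periodic sequence of $\Lambda$. There are countably many such paths. Each has $\xi$-probability zero, since its word frequencies are those of $\rho_\Lambda\ne\xi$.

If the path contains no star, then each of its initial segments lies inside some $w(u)$. Its letters are therefore prefixes of a single $z\in\N^\N$, and $X_{1..n}$ contains a prefix of length at least $l$. Since $y$ has no witness below $(z_{i+1},z_{i+2},\dots)$, K\"onig's lemma gives an $L>i$ for which the second line of (\ref{eq:excl}) holds with $u=z$ and $s=y$. The second rule then applies whenever $l\ge\max(L,z_L)$. So the test detects $\xi$.

{\em Case 2: every $y$ has a witness.} Suppose that a consistent test exists, and let $\psi_n$ be its restriction to samples of size $n$ at level $1/2$. For $z\in\N^\N$, let $\xi_z$ be the law of $(z|\kappa(\omega+t))_{t\in\Z}$, where $\omega$ is a Haar-distributed 2-adic integer. This process is a factor of the odometer, so it is ergodic. It takes infinitely many values, so it is not in $H_0(T)$. Thus every $z$ belongs to
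$$
\Gamma_n=\{z:\xi_z(\psi_n=1)\ge3/4\}
$$
for all large $n$.

Choose $m=m(n)$ with $n2^{-m}<1/4$. Let $z^1,\dots,z^R\in\Gamma_n$ and $\Lambda=(z^1|m,\dots,z^R|m)$. Samples of size $n$ from $\rho_\Lambda$ and from $R^{-1}\sum_r\xi_{z^r}$ can be coupled so that they agree unless $2^m$ divides one of $\omega+1,\dots,\omega+n$. Hence $\rho_\Lambda(\psi_n=1)>1/2$, and $\Lambda$ is not admissible.

Consider the indicator vectors of the sets $\Ex(z)$, $z\in\Gamma_n$, restricted to the finitely many pairs with $i<|s|\le m(n)$. We have shown that no rational convex combination of these vectors lies in the open set $\{a:a_{i,s}<1/i\text{ for all }i,s\}$. So their convex hull is disjoint from this set. A separating hyperplane gives a nonnegative measure $\lambda_n$ on these pairs such that
\begin{equation}\label{eq:sep}
\sum_{i,s}\frac{\lambda_n(i,s)}{i}=1,\qquad \lambda_n(\Ex(z))\ge1\quad\text{for all }z\in\Gamma_n.
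\end{equation}
(If $\Gamma_n$ is empty, take any $\lambda_n$ with the first property.) We will find a $z$ with $\lambda_n(\Ex(z))<1$ for infinitely many $n$. This contradicts (\ref{eq:sep}), since $z\in\Gamma_n$ for all large $n$.

The finite and infinite binary words form a compact metrizable space, in which the extensions of any finite word form a clopen set. The measure $\lambda_n(i,\cdot)$ has mass at most $i$. Pass to a subsequence along which, for each $i$, it converges weakly to a measure $\lambda^i$.

By the Jankov--von Neumann theorem \cite[Theorem~18.1]{kec}, a witness can be chosen as a universally measurable function of $y$. Outside a set of arbitrarily small $\lambda^i$-measure, this witness lies below a fixed sequence. We can therefore choose a nondecreasing $g\in\N^\N$ such that, for every $i$, the set
$$
N_i=\{s\text{ finite}:|s|\ge g_{i+1}\}\cup\{y:\ y\text{ has no witness }v\le(g_{i+1},g_{i+2},\dots)\}
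$$
satisfies $\lambda^i(N_i)\le2^{-i-1}$. One $g$ serves for all $i$, because each $g_L$ is constrained only by the finitely many $i<L$.

We now choose $z_L\ge g_L$ and sample sizes $n_1<n_2<\dots$ recursively, starting with $z_1=g_1$. Suppose that $z|L$ is known. By (\ref{eq:excl}), the set $\{s:(i,s)\in\Ex(z|L)\}$ is clopen, is contained in $N_i$, and is empty for $i\ge L$. Along the subsequence we thus have
$$
\lim_n\lambda_n(\Ex(z|L))\le\sum_i\lambda^i(N_i)\le\frac12.
$$
Choose $n_L$, larger than its predecessors, with $\lambda_{n_L}(\Ex(z|L))<1$. Then choose $z_{L+1}\ge g_{L+1}$ larger than $m(n_1),\dots,m(n_L)$.

The measure $\lambda_{n_L}$ charges only words of length at most $m(n_L)$. All terms of $z$ after the $L$-th exceed this length, so by (\ref{eq:excl}) they produce no further exclusions in its support. Hence $\lambda_{n_L}(\Ex(z))=\lambda_{n_L}(\Ex(z|L))<1$ for every $L$. This is the required contradiction.
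\qed

\end{document}
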